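# An Exact Factorization Theorem for Sufficient Operational Statistics

Claude

*Autonomous unpublished manuscript*

Jia and Katok (2022) showed that, with an unknown scale and a homogeneous payoff, a factorization of the sample density reduces the optimal decision to a function of one statistic. Can the data be reduced in any other way? This study shows that factorization is also necessary when the statistic must serve several decision problems. For samples with a density and positive demand, both with finite mean, a statistic serves a dense set of newsvendor service levels if and only if the density factorizes through it. Far fewer problems are needed for i.i.d. demand whose logarithm has a positive density that is analytic and exponentially decaying in a strip. At every sample size $n$, and for almost every choice of $d+1$ service levels, a smooth $d$-dimensional statistic serves all of them if and only if the density factorizes through it. The number $d+1$ cannot be lowered. In the same setting, the least dimension that serves almost any $p$ levels is $\min\{p,n,d^*\}$, where $d^*$ is read from the density. For $d=1$, any two distinct levels force factorization in large samples.

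**Key words:** data-driven decision-making, operational statistics, factorization, sufficiency, newsvendor

## 1 Introduction and Problem Formulation

A firm seldom uses its demand history for one decision only. Prices and costs change, and the same history is consulted again. How small can a summary of the history be if none of these decisions is to suffer?

We study this question in the operational statistics setting (Liyanage and Shanthikumar 2005, Chu et al. 2008; see Feng et al. 2025 for a recent extension). The sample is $\hat X=\theta\hat Z\in\mathbb R^n$ and the future outcome is $X=\theta Z$. The scale $\theta>0$ is unknown, while $\hat Z$ and $Z$ are independent with known distributions. We assume that $\hat Z$ has a density $f$, so the sample density is $f(x;\theta)=\theta^{-n}f(x/\theta)$.

The payoff $\phi(a,X)$ is homogeneous of degree $\kappa$. A decision rule is a Borel function $r$ with $r(cx)=cr(x)$ for $c>0$. It earns

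$$
E\,\phi(r(\hat X),X)=\theta^\kappa E\,V(r(\hat Z)),\qquad V(a)=E\,\phi(a,Z). \tag{1}
$$

We call a payoff *well posed* if $V$ is continuous and bounded above, and some rule attains a finite maximum of (1). The main example is the newsvendor with service level $\alpha\in(0,1)$, for which $\phi(a,X)=\min(a,X)-(1-\alpha)a$.

Jia and Katok (2022) call a statistic operationally sufficient if the optimal rule is a function of it. Their factorization theorem states that a scalar homogeneous statistic has this property if the sample density factorizes through it with a homogeneous cofactor. They point out that the converse fails, since the optimal rule is always a function of itself. They also regard multi-dimensional statistics as generally intractable when their theorem does not apply.

This study supplies the converse, in every dimension. Theorem 1 proves it when the statistic serves a dense set of service levels. Theorem 2, our main result, treats a class of analytic demand densities. It shows that $d+1$ generic levels already force a smooth $d$-dimensional statistic to factorize, and it determines the least possible dimension. Theorem 3 removes the genericity restriction in large samples, both for two levels and for densities of infinite order.

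Several earlier results are close to ours. The posterior form of the optimal rule is due to Pitman (1939) and Chu et al. (2008), and the direct half of Theorem 1 follows from it. Converses that range over rich classes of decision problems or risk functions are classical (Blackwell 1953, Bahadur 1955, Takeuchi and Akahira 1975, Torgersen 1977; see also de Heide 2026). Theorem 1 is a counterpart of these for homogeneous rules. For one fixed loss, Sevetlidis (2026) identifies the necessary information with the optimal action itself. Our main result concerns the case in between, where the problems are finite in number. Kagan and Rukhin (1967) characterize the gamma family by the optimality of the sample mean, and Rukhin (1978) studies Bayes estimators that do not depend on the loss.

We borrow two further ideas. The description of families with finite-dimensional sufficient statistics comes from Dynkin (1951) and Ferguson (1962). The dimension count in the proof of Theorem 2 follows the approach of Sontag (2002) and Barański et al. (2020) to identification from generic measurements.

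## 2 Sufficient Operational Statistics

A statistic is a Borel map $T$ from the sample to a Euclidean space. An identity between functions of the sample is required to hold almost surely under every $\theta$.

**Definition 1** *$T$ is a sufficient operational statistic for a payoff if some optimal rule is a Borel function of $T$. We say that $T$ serves level $\alpha$ if it has this property for the newsvendor with service level $\alpha$.*

We say that $T$ *factorizes* if there are nonnegative Borel functions $h$ and $g$ with

$$
f(x;\theta)=h(x)\,g(T(x),\theta)\qquad\text{for almost all }(x,\theta). \tag{2}
$$

This is the Fisher–Neyman criterion.

**Theorem 1 (Exact Factorization Theorem)** *Suppose that $E|\hat Z|<\infty$ and that $Z$ is a positive scalar with finite mean. For any statistic $T$, the following are equivalent:*

1. *$T$ factorizes.*
2. *$T$ is a sufficient operational statistic for every well-posed payoff.*
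3. *$T$ serves every level in some dense subset of $(0,1)$.*

*The implication from 1 to 2 needs neither assumption. In (2), $h$ can always be chosen homogeneous.*

The observations may be dependent, and $T$ need not be scalar or homogeneous. Thus the two homogeneity conditions of Jia and Katok (2022) can be dropped for samples with a density. Under (2), an optimal decision maximizes $\int V(a/\theta)g(T(x),\theta)\,d\theta/\theta$ over $a$.

We next ask how many levels are really needed. For this we use more structure.

**Assumption 1** *The components of $\hat Z$ are i.i.d. copies of $Z>0$. The density $q$ of $\log Z$ is positive on $\mathbb R$ and extends holomorphically to a strip $|\operatorname{Im}z|<\delta$. On that strip, for some $C,\epsilon>0$,*

$$
|q(z)|\le C e^{-\epsilon|\operatorname{Re}z|}\big/\big(1+e^{\operatorname{Re}z}\big).
$$

The assumption covers gamma, Weibull, lognormal, inverse Gaussian and zero-truncated normal demand. It also covers log-logistic, Lomax and Burr demand with finite mean, and finite mixtures of all these.

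Write $\ell=\log q$. The *order* $d^*\in\{1,2,\dots,\infty\}$ is the dimension of the linear span of $\ell'',\ell''',\dots$. It equals 1 for gamma, Weibull and lognormal demand, 2 for inverse Gaussian demand, and $\infty$ for log-logistic demand. When $d^*$ is finite, the statistic

$$
T^*(x)=\Big(\sum_{i=1}^n\ell^{(j)}(\log x_i)\Big)_{j=1,\dots,d^*} \tag{3}
$$

factorizes (Lemma 3).

Counting dimensions requires some regularity, because a Borel map can encode the whole sample in one number. We ask for very little.

**Definition 2** *A statistic has dimension $d$ if it takes values in $\mathbb R^d$ and is continuously differentiable on some nonempty open set of positive samples. A positive, degree-one homogeneous scalar statistic has dimension one, whether or not it is smooth.*

**Theorem 2 (Finite Factorization Theorem)** *Suppose Assumption 1 holds and $p\ge1$. For all $(\alpha_1,\dots,\alpha_p)\in(0,1)^p$ outside a Lebesgue null set, the following hold at every sample size $n$.*

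*(a) The least dimension of a statistic that serves all $p$ levels is $\min\{p,n,d^*\}$.*

*(b) A statistic of dimension $d<p$ serves all $p$ levels if and only if it factorizes.*

*(c) If $p>\min\{n,d^*\}$, then any statistic, with no regularity required, serves all $p$ levels if and only if it factorizes.*

The three terms in (a) correspond to three obvious summaries: the $p$ decisions, the raw data, and the statistic (3). No other summary has a smaller dimension.

Part (b) with $p=d+1$ is the converse of the factorization theorem, and its count is optimal. To see this, note that a factorizing statistic serves every level, so by (a) its dimension is at least $\min\{n,d^*\}$. If $d<\min\{n,d^*\}$, the vector of optimal orders for any $d$ levels therefore serves those levels without factorizing.

The first example has no exceptional levels. The second shows that Theorem 2 fails without Assumption 1.

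**Example 1 (Log-Logistic Demand)** Let $P(Z\le z)=z^\gamma/(1+z^\gamma)$ with $\gamma>1$. For every $n$ and all distinct levels $\alpha_1,\dots,\alpha_p$, the least dimension is $\min\{p,n\}$ (details in Appendix B). In particular, no single-dimensional statistic serves two different levels once $n\ge2$.

**Example 2 (Histogram Demand)** Let the sample be i.i.d. copies of $Z$, whose density $f_1$ equals $1/2$ on $(0,1/2]$ and $3/2$ on $(1/2,1)$. Put $M=\max_i x_i$. By Appendix A, the optimal order is the $\alpha$-quantile of $\Theta_xZ$. Here $\Theta_x$ is independent of $Z$ and has density proportional to $\theta^{-n-2}\prod_i f_1(x_i/\theta)$ on $\theta>M$.

The product is nonincreasing in $\theta$, so comparison with the Pareto density gives $E[M/\Theta_x]\ge(n+1)/(n+2)\ge2/3$. Hence the homogeneous statistic $t(x)=1/E[1/\Theta_x]$ is at most $3M/2$. For $0\le a\le M/2$ we have $P(\Theta_xZ\le a)=a/(2t(x))$. The optimal order is therefore $2\alpha t(x)$ for every $\alpha\le1/6$, and $t$ serves a whole interval of levels.

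Yet $t$ does not factorize when $n\ge2$. If it did, almost all the laws of $\Theta_x$ would be rescalings of one law. They are not, because the density starts at $M$ and jumps at $2x_i$ for each $x_i>M/2$.

## 3 Large-Sample Analysis

Theorem 2 excludes a null set of levels, and a firm does not choose its levels at random. The next result covers all levels in two cases, one of which is the single-dimensional case of Jia and Katok (2022).

**Theorem 3** *Suppose Assumption 1 holds, and let $\alpha_1,\dots,\alpha_p$ be any distinct levels. If $p=2$ or $d^*=\infty$, there is an $n_0$, depending on $q$ and the levels, such that (a) and (b) of Theorem 2 hold for all $n\ge n_0$.*

This identifies the demand distributions that allow a reduction to one dimension.

**Corollary 1** *Under Assumption 1, take either almost any pair of levels and any $n\ge2$, or any two distinct levels and $n$ large enough. A statistic of dimension one serves both levels if and only if one of the following holds:*

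1. *$Z$ has a generalized gamma density, proportional to $z^{a-1}e^{-bz^\lambda}$, and the statistic determines $\sum_i x_i^\lambda$.*
2. *$Z$ is lognormal, and the statistic determines $\prod_i x_i$.*

## 4 Discussions and Ending Remarks

This study turns the factorization rule into a characterization of sufficient operational statistics. We close with three remarks.

**Benchmarking**

The theorem of Jia and Katok (2022) can certify that a statistic is operationally sufficient, but it cannot rule one out. Theorems 1–3 do both. For example, under inverse Gaussian demand, $(\sum_i x_i,\sum_i 1/x_i)$ serves every level. In large samples, every single-dimensional statistic loses profit on at least one of any two given levels.

**Minimal Sufficiency**

For one problem, the coarsest useful statistic is the decision itself. Under Assumption 1, for almost every choice of $\min\{n,d^*\}+1$ levels, the vector of optimal orders factorizes by Theorem 2(c). By Theorem 1 it is also a function of every factorizing statistic. It is therefore minimal sufficient in the classical sense, so the operational and classical notions agree after finitely many decisions.

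**Limitations and Possible Further Research**

We do not know whether the null set in Theorem 2 ever contains a vector of distinct levels. For large samples, this question remains open only when $p\ge3$ and $d^*<\infty$. The threshold $n_0$ is not explicit. We also do not treat mass functions or location-scale families, and we do not bound the profit lost by a statistic that fails to be operationally sufficient.

# Appendices

## A Proof of Theorem 1

We use two standard measurability facts. First, maximizers of a jointly upper semicontinuous function over a closed interval can be selected in a Borel way where they exist (Brown and Purves 1973). Second, on a standard Borel space, a Borel map that is constant on the level sets of a Borel map $T$ is a Borel function of $T$.

Define

$$
h_0(x)=\int_0^\infty f(x;\theta)\frac{d\theta}{\theta},\qquad
\pi_x(d\theta)=\frac{f(x;\theta)}{h_0(x)}\frac{d\theta}{\theta},\qquad
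H_x(a)=\int V(a/\theta)\,\pi_x(d\theta).
$$

The function $h_0$ is homogeneous of degree $-n$. On the unit sphere it is the density of $\hat Z/|\hat Z|$. Thus the sample lies in $\{0<h_0<\infty\}$ almost surely, and "almost every $x$" refers to Lebesgue measure on this set. The first lemma is due to Pitman (1939) and Chu et al. (2008).

**Lemma 1** *For a well-posed payoff, a rule $r$ is optimal if and only if $r(x)$ maximizes $H_x$ for almost every $x$.*

**Proof of Lemma 1.** Polar coordinates show that, given $\hat Z/|\hat Z|=x/|x|$, the vector $\hat Z$ is distributed as $x/\Theta$ with $\Theta\sim\pi_x$. Hence $EV(r(\hat Z))=E\,H_{\hat Z}(r(\hat Z))$, and a pointwise maximizer is optimal.

Conversely, suppose $r$ fails to maximize on a set of positive measure. For some $K$, the maximum of $H_x$ over $[-K,K]$ then exceeds $H_x(r(x))$ on a set of unit vectors of positive probability. Select a maximizer there, keep $r$ on the other unit vectors, and extend by homogeneity. This strictly improves the rule. $\square$

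**Lemma 2** *Let $Z>0$ have finite mean. If a finite signed measure $\nu$ on $\mathbb R$ has zero convolution with the law of $\log Z$, then $\nu=0$.*

**Proof of Lemma 2.** The function $\zeta\mapsto EZ^\zeta$ is continuous on $0\le\operatorname{Re}\zeta\le1$, holomorphic inside, and equal to 1 at 0. By Schwarz reflection, it cannot vanish on a segment of the imaginary axis. So the characteristic function of $\log Z$ is nonzero on a dense set. The Fourier transform of $\nu$ vanishes on that set, and hence everywhere. $\square$

**Proof of Theorem 1.** We first show that $T$ factorizes if and only if $\pi_x$ is almost everywhere a Borel function of $T(x)$. Under (2), $\pi_x$ is proportional to $g(T(x),\theta)\,d\theta/\theta$. Conversely, if $\pi_x=\Pi(T(x))$, let $g(t,\cdot)$ be a jointly Borel density of $\Pi(t)$ with respect to $d\theta/\theta$. Then (2) holds with $h=h_0$, set to zero where it is infinite. This also proves the last claim of the theorem.

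*1 implies 2.* The function $H_x$ is upper semicontinuous, and by Lemma 1 it has a maximizer for almost every $x$. Choose the maximizer of least absolute value, taking the nonnegative one in a tie, and choose zero if there is none. This choice scales with $x$ and depends only on $\pi_x$. It is thus an optimal rule and a function of $T$.

*2 implies 3.* Put $m(x)=\int\theta^{-1}\pi_x(d\theta)$. It is finite almost everywhere, because $|x|m(x)$ is the conditional mean of $|\hat Z|$ given its direction. Let $\Theta_x$ have law $\theta^{-1}\pi_x(d\theta)/m(x)$, independently of $Z$. For the newsvendor,

$$
H_x(a)=m(x)\big[E\min(a,\Theta_xZ)-(1-\alpha)a\big].
$$

The maximizers are exactly the $\alpha$-quantiles of $\Theta_xZ$. The resulting payoff lies between $0$ and $EZ$, so every newsvendor problem is well posed.

*3 implies 1.* Pass to a countable dense set of served levels. There is a Borel set of full measure on which $T(x)=T(x')$ implies that $\Theta_xZ$ and $\Theta_{x'}Z$ share a quantile at each of these levels. These two variables then have the same law. By Lemma 2, so do $\Theta_x$ and $\Theta_{x'}$, and hence $\pi_x=\pi_{x'}$. Thus $\pi_x$ is a function of $T(x)$. $\square$

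## B Proofs of Theorem 2 and Example 1

Put $y_i=\log x_i$, and let $F$ be the distribution function of $\log Z$. The density of $\log\Theta_x$ and the distribution function of $\log(\Theta_xZ)$ are

$$
w_y(\mu)\propto e^{-\mu}\prod_{i=1}^n q(y_i-\mu),\qquad
G(z;y)=\int F(z-\mu)\,w_y(\mu)\,d\mu .
$$

The objects $w_y$ and $\pi_x$ determine each other. By Assumption 1, the integrals defining $G$ converge locally uniformly for complex arguments near the real ones. So $G$ is real analytic in $(z,y)$, and $\partial_zG>0$.

The logarithm $\rho_\alpha(y)$ of the optimal order is the unique solution of $G(\rho_\alpha(y);y)=\alpha$. It is real analytic, and $\alpha\mapsto\rho_\alpha(y)$ is a diffeomorphism from $(0,1)$ onto $\mathbb R$. Write $\rho_j=\rho_{\alpha_j}$ and $\rho=(\rho_1,\dots,\rho_p)$. Differentiation gives

$$
\partial_{y_i}G(z;y)=\int\big[F(z-\mu)-G(z;y)\big]\ell'(y_i-\mu)\,w_y(\mu)\,d\mu,
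\qquad
\partial_{y_i}\rho_j=-\frac{\partial_{y_i}G}{\partial_zG}(\rho_j;y).
$$

Consequently, if the Jacobian $D\rho(y)$ has rank below $p$, there is a unit vector $a\in\mathbb R^p$ such that

$$
\Psi(\mu)=\sum_{j=1}^p a_j\big[F(\rho_j-\mu)-\alpha_j\big]
\quad\text{satisfies}\quad
\int\Psi\,u\,w_y\,d\mu=0 \tag{4}
$$

for every $u$ in the span of $1,\ell'(y_1-\cdot),\dots,\ell'(y_n-\cdot)$.

**Lemma 3** *For every finite $m\le d^*$, the determinant $\Delta_m(v)=\det[\ell^{(j+1)}(v_i)]_{i,j\le m}$ is nonzero for almost every $v\in\mathbb R^m$. If $d^*<\infty$, then $w_y$ depends on $y$ only through $T^*$, so $T^*$ factorizes.*

**Proof of Lemma 3.** A linear relation among $\ell'',\dots,\ell^{(m+1)}$ is a differential equation for $\ell''$ of order below $m$, and it would give $d^*<m$. So these functions are linearly independent, and $\Delta_m$ is a nonzero analytic function.

If $d^*<\infty$, then $\ell'',\dots,\ell^{(d^*+1)}$ span the solution space of a constant-coefficient equation. This space is translation invariant, so $\ell''(y-\mu)$ is a combination of these functions of $y$, with coefficients depending on $\mu$. Integrating once in $\mu$ and once in $y$ gives

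$$
\ell(y-\mu)=\ell(y)+\sum_{j=1}^{d^*}\ell^{(j)}(y)A_j(\mu)+A_0(\mu)
$$

for some functions $A_j$. Summing over the observations proves the claim. $\square$

**Lemma 4** *If a statistic of dimension $d$ serves $\alpha_1,\dots,\alpha_p$, then $D\rho$ has rank at most $d$ everywhere.*

**Proof of Lemma 4.** By analyticity, $D\rho$ attains its largest rank on a dense open set. Suppose $T$ is continuously differentiable on an open set. Choose a smaller open set on which $D\rho$ has its largest rank and $DT$ has constant rank $d'\le d$. By the constant rank theorem, $T$ depends only on the first $d'$ of some local coordinates. Since $\rho$ is continuous and almost everywhere a function of $T$, Fubini's theorem shows that $\rho$ also depends only on these coordinates. So its rank is at most $d'$.

Now let $T$ be positive, scalar and homogeneous. Put $\tau(y)=\log T(x)$, and suppose $\rho_j=g_j(\tau)$ almost everywhere. Shifting all coordinates of $y$ by a common amount shows that, for almost every $y$, we have $g_j(u)-u=\rho_j(y)-\tau(y)$ for almost every $u$. Thus $\rho_j-\tau$ is almost everywhere constant. The continuous functions $\rho_j-\rho_1$ are then constant, and the rank is at most one. $\square$

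**Proof of Theorem 2.** A countable union of null sets is null, so we may fix $n$. Put $k=\min\{n,d^*\}$ and $\Omega=\{y:\Delta_k(y_1,\dots,y_k)\ne0\}$. By Lemma 3, $\Omega$ is open and has full measure.

*Step 1: the rank.* Fix $y\in\Omega$. Taking $k$ derivatives at $\mu=0$ shows that $1,\ell'(y_1-\mu),\dots,\ell'(y_k-\mu)$ are linearly independent functions of $\mu$.

Suppose that $\sum_{i\le k}c_i\partial_{y_i}G(\cdot\,;y)\equiv0$. Then the integrable function

$$
\sum_{i\le k}c_i\,\partial_{y_i}w_y=\Big(\sum_{i\le k}c_i\,\ell'(y_i-\cdot)-\text{const}\Big)w_y
$$

has zero convolution with $q$. It vanishes by Lemma 2, so $c=0$. Hence the functions $\partial_{y_i}G(\cdot\,;y)$, $i\le k$, are linearly independent and analytic.

With $m=\min\{p,k\}$, the determinant $\det[\partial_{y_i}G(z_j;y)]_{i,j\le m}$ is therefore nonzero for almost every $(z_1,\dots,z_m)$. Substituting $z_j=\rho_{\alpha_j}(y)$ shows that $D\rho(y)$ has rank at least $m$ for almost every choice of levels. Lemma 4 gives the lower bound in (a). The statistics $\rho$, $x$ and $T^*$ give the upper bound.

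*Step 2: the decisions determine the likelihood.* For (c), it is enough to treat $p=k+1$. Call $(y,\alpha_1,\dots,\alpha_p)$ *ambiguous* if some $y'\in\Omega$ satisfies $\rho(y')=\rho(y)$ and $w_{y'}\ne w_y$. The ambiguous set is a projection of the intersection of a closed set with an open set. It is thus $\sigma$-compact. We show that each of its sections at a fixed $y$ is null.

There are countably many smooth maps $s:U\to\mathbb R^n$, with $U\subset\mathbb R^k$ open, such that every $w_{y'}$ with $y'\in\Omega$ equals some $w_{s(\eta)}$. If $k=n$, take the identity. Otherwise $T^*$ is a submersion on $\Omega$, and we take local right inverses of it.

For one such map, put $\Gamma(z,\eta)=G(z;s(\eta))-G(z;y)$. If $w_{s(\eta)}\ne w_y$, Lemma 2 shows that $\Gamma(\cdot,\eta)$ is a nonzero analytic function. If also $\rho(s(\eta))=\rho(y)$, then each $z_j=\rho_j(y)$ is a zero of $\Gamma(\cdot,\eta)$, of some finite order $m_j\ge1$. So $(\eta,z_1,\dots,z_{k+1})$ lies in the set defined by

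$$
\partial_z^{m_j-1}\Gamma(z_j,\eta)=0,\qquad \partial_z^{m_j}\Gamma(z_j,\eta)\ne0,\qquad j=1,\dots,k+1 .
$$

By the implicit function theorem, this set is a smooth $k$-dimensional manifold. Its projection to $(z_1,\dots,z_{k+1})$ is null in $\mathbb R^{k+1}$. There are countably many choices of $s$ and $(m_j)$, and the levels correspond to the $z_j$ by a diffeomorphism. Hence the section at $y$ is null.

By Fubini's theorem, for almost every choice of levels, almost no $y$ is ambiguous. If $T$ serves these levels, then on a Borel set of full measure, equal values of $T$ give equal values of $\rho$ and hence equal $w_y$. So $T$ factorizes. The converse is part of Theorem 1, and (c) follows.

*Step 3: part (b).* If $T$ has dimension $d<p$ and serves all $p$ levels, then (a) gives $d\ge\min\{p,k\}$. This forces $k\le d<p$, so (c) applies. The converse again follows from Theorem 1. $\square$

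**Details of Example 1.** It is enough to treat $p\le n$. Take $y_1,\dots,y_p$ distinct, and put $t=e^{\gamma\mu}$. Then $F(z-\mu)=e^{\gamma z}/(e^{\gamma z}+t)$ and $\ell'=\gamma(1-2F)$.

If $D\rho(y)$ had rank below $p$, the function in (4) would be $\Psi=P(t)/\prod_j(e^{\gamma\rho_j}+t)$, with $\deg P\le p$. Here $P\ne0$ because the $\rho_j$ are distinct. By partial fractions, $u=P(t)/\prod_{i\le p}(e^{\gamma y_i}+t)$ is allowed in (4). But $\int\Psi u\,w_y>0$, a contradiction. Lemma 4 completes the argument. $\square$

## C Proofs of Theorem 3 and Corollary 1

The proofs use samples whose likelihoods concentrate at one point. For a finitely supported probability measure $\nu$, put $L_\nu(\mu)=\int\ell(v-\mu)\,\nu(dv)$. Let $\mathcal C$ consist of those $\nu$ for which $0$ is the only global maximizer of $L_\nu$ and $L_\nu''(0)<0$.

**Lemma 5** *The set $\mathcal C$ is convex and nonempty. If a function $u$ satisfies $\int u\,d\nu=0$ for all $\nu\in\mathcal C$, then $u$ is a constant multiple of $\ell'$.*

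**Proof of Lemma 5.** Convexity is immediate. Note that $\ell$ is bounded above and tends to $-\infty$ at both ends.

Let $\nu_1$ put equal mass on the smallest and the largest global maximizer of $q$. Then $0$ is the only global maximizer of $L_{\nu_1}$. By analyticity, $\ell''<0$ on a punctured neighborhood of a maximizer of $q$. So some $\nu_2$, supported on one nearby point on each side, has $L_{\nu_2}'(0)=0$ and $L_{\nu_2}''(0)<0$. For small $t>0$, the measure $(1-t)\nu_1+t\nu_2$ lies in $\mathcal C$. Indeed, both functions peak locally at $0$, and away from $0$ the gap in $L_{\nu_1}$ dominates.

Now let $\nu\in\mathcal C$, and let $\nu'$ be any finitely supported probability measure with $\int\ell'\,d\nu'=0$. Then $(1-t)\nu+t\nu'\in\mathcal C$ for small $t$. The strict concavity of $L_\nu$ dominates near $0$, and its gap dominates elsewhere. Hence $\int u\,d\nu'=0$.

Taking $\nu'$ on two points where $\ell'$ has opposite signs shows that $u/\ell'$ is constant on $\{\ell'\ne0\}$. Taking point masses shows that $u$ vanishes where $\ell'$ does. $\square$

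Fix $\nu\in\mathcal C$ and finitely many extra points $v_1,\dots,v_m$. For large $n$, form a sample of size $n$ from the extra points and $n\nu(\{v\})+O(1)$ copies of each support point $v$. Its density $w_n=w_y$ is proportional to $B_n(\mu)e^{nL_\nu(\mu)}$. Here $\log B_n$ and each of its derivatives are bounded on compact sets, uniformly in $n$.

Outside any neighborhood of $0$, the integrals of $w_n$ and of $|\ell'(v_l-\cdot)|\,w_n$ are exponentially small. This holds because $L_\nu$ stays a fixed amount below its maximum there, $q$ and $q'$ are bounded, and $e^{-\mu}q(v-\mu)$ is integrable. Laplace's method then gives

$$
w_n\ge c\sqrt n\ \text{ on }|\mu|\le n^{-1/2},\qquad
\int_{-1}^1|\mu|^i w_n\,d\mu=O(n^{-i/2}),\qquad
\rho_j\to z_j:=F^{-1}(\alpha_j). \tag{5}
$$

**Proof of Theorem 3 when $d^*=\infty$.** If $\sum_j a_jq^{(i)}(z_j)=0$ for all $i\ge0$, then $\sum_j a_jq(z_j+\cdot)\equiv0$ by analyticity. Lemma 2 then gives $a=0$. Hence, for some finite $m$, the matrix $[q^{(i-1)}(z_j)]_{i\le m,\,j\le p}$ has rank $p$.

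By Lemma 3, choose the extra points so that $\Delta_m(v_1,\dots,v_m)\ne0$. The span of $1,\ell'(v_1-\cdot),\dots,\ell'(v_m-\cdot)$ then contains functions $u_i(\mu)=\mu^i+O(\mu^{m+1})$ for $i=0,\dots,m$.

Suppose that $D\rho$ has rank below $p$ at the above sample for infinitely many $n$. Let $\Psi_n$ be as in (4), and let $P_n=\sum_{i\le m}c_{i,n}\mu^i$ be its Taylor polynomial at $0$. The coefficients are bounded. Since $|a|=1$ and $\rho_j\to z_j$, the choice of $m$ keeps $\max_i|c_{i,n}|$ bounded away from zero. The first bound in (5), with the equivalence of norms on polynomials of degree at most $m$, gives

$$
\int_{-1}^1P_n^2\,w_n\,d\mu\ \ge\ c\sum_{i\le m}c_{i,n}^2\,n^{-i}\ \ge\ c'n^{-m}.
$$

Use $u=\sum_i c_{i,n}u_i$ in (4). On $[-1,1]$, both $u$ and $\Psi_n$ equal $P_n+O(|\mu|^{m+1})$, uniformly in $n$. So $\Psi_nu\ge P_n^2/2-C\mu^{2m+2}$ there. The rest of the integral is exponentially small, and therefore

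$$
0=\int\Psi_nu\,w_n\,d\mu\ \ge\ \tfrac12c'n^{-m}-O(n^{-m-1}).
$$

This is impossible for large $n$. Thus $D\rho$ attains rank $p$ for all large $n$, and Lemma 4 gives (a). No statistic of dimension below $p$ serves all the levels, and by Theorem 1 none factorizes. This gives (b). $\square$

**Proof of Theorem 3 when $p=2$.** First let $d^*=1$, so that $\ell'''=\lambda\ell''$ for some $\lambda$. Up to a constant, $\ell(y)$ equals $ay-be^{\lambda y}$ if $\lambda\ne0$, and $ay-by^2$ if $\lambda=0$. Then $w_y$ is one fixed density shifted by $\tau(y)$, where $\tau(y)=\lambda^{-1}\log\sum_i e^{\lambda y_i}$ or $\tau(y)=n^{-1}\sum_i y_i$, respectively. Each $\rho_\alpha$ equals $\tau$ plus a constant. So a statistic serves a level exactly when it determines $\tau$, and it then factorizes. This proves (a) and (b).

By Lemma 4 and Theorem 1, it remains to prove the following claim: if $D\rho$ has rank at most one everywhere for infinitely many $n$, then $d^*=1$. We work along such $n$.

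*Step 1: a moment identity.* The coordinates of each gradient $\nabla\rho_j$ sum to one. Rank one therefore gives $\nabla\rho_1=\nabla\rho_2$, so $\rho_2-\rho_1$ is a constant $D_n$. By (5), $D_n\to D:=z_2-z_1$.

Use the new coordinate $\xi=F(z_1-\mu)-\alpha_1$, which is bounded and vanishes at $\mu=0$. For $D'$ near $D$, write

$$
R(\xi,D')=F(z_1+D'-\mu)-\alpha_2=\sum_{j\ge0}b_j(D')\,\xi^j .
$$

The function $R$ is bounded, and the expansion holds near $\xi=0$. We have $b_0(D)=0$ and $b_0'(D)=q(z_2)>0$.

The function $R(\cdot,D)$ is not linear. Otherwise $F(x+D)-\alpha_2=b_1(F(x)-\alpha_1)$ for all $x$, and letting $x\to\pm\infty$ gives $\alpha_1=\alpha_2$. Let $m\ge2$ be the least index with $b_m(D)\ne0$. For $2\le j<m$ we then have $b_j(D_n)=O(|b_0(D_n)|)$.

Take the sample built from any $\nu\in\mathcal C$. Shift it by a common amount, which tends to zero by (5), so that $\rho_1=z_1$. Under the resulting $w_y$, the two quantile equations read $E\xi=0$ and $E\,R(\xi,D_n)=0$. Taylor's formula gives

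$$
-(1+o(1))\,b_0(D_n)=b_m(D_n)E\xi^m+b_{m+1}(D_n)E\xi^{m+1}+O(E|\xi|^{m+2}). \tag{6}
$$

The number $b_0(D_n)$ does not depend on $\nu$.

*Step 2: the moments.* Let $-J$ and $K$ be the second and third derivatives of $L_\nu$ with respect to $\xi$ at $0$. Since $L_\nu'(0)=0$,

$$
J=-k_1\int\ell''\,d\nu>0,\qquad K=k_2\int\ell'''\,d\nu+k_3\int\ell''\,d\nu,
$$

where $k_1>0$, $k_2\ne0$ and $k_3$ do not depend on $\nu$.

Center $\xi$ at the maximizer of the shifted $L_\nu$, and scale it by the square root of $n$ times the curvature there. Call the result $U$. Laplace's expansion shows that the moments of $U$ agree, up to $O(1/n)$, with those of

$$
\varphi(u)\,(1+e_1u+e_3u^3),\qquad e_1=O(n^{-1/2}),\qquad e_3=\frac{KJ^{-3/2}+o(1)}{6\sqrt n},
$$

where $\varphi$ is the standard normal density. For odd $j\ge3$,

$$
E(U-EU)^j=e_1\,j!!+e_3\,(j+2)!!-(e_1+3e_3)\,j!!+O(1/n)=(j-1)\,j!!\,e_3+O(1/n).
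$$

Because $E\xi=0$, we obtain $E|\xi|^j=O(n^{-j/2})$ and

$$
n^{j/2}E\xi^j\to(j-1)!!\,J^{-j/2}\quad(j\text{ even}),\qquad
n^{(j+1)/2}E\xi^j\to\frac{(j-1)\,j!!}{6}\,KJ^{-(j+3)/2}\quad(j\text{ odd}). \tag{7}
$$

*Step 3: $J$ is constant on $\mathcal C$.* If $m$ is even, (6) and (7) show that $-n^{m/2}b_0(D_n)$ tends to $b_m(D)(m-1)!!\,J^{-m/2}$. This limit does not depend on $\nu$, so $J$ is constant.

If $m$ is odd, the same argument with $n^{(m+1)/2}$ gives a constant $C_0$ such that

$$
\tfrac{m-1}{6}\,b_m(D)\,K+b_{m+1}(D)\,J=C_0\,J^{(m+3)/2}\qquad\text{on }\mathcal C .
$$

Suppose that $J$ is not constant. The left side and $J$ are affine in $\nu$, and $\mathcal C$ is convex, so $C_0=0$. Lemma 5 then yields $\ell'''=\beta_1\ell''+\beta_0\ell'$ for some constants $\beta_0,\beta_1$. We solve this equation for $\ell'$, using that $\ell\to-\infty$ at both ends.

- If $\beta_0<0$, the characteristic roots are purely imaginary or have real parts of the same sign. Then $\ell$ is bounded at one end, which is impossible.
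- If $\beta_0=0$, then $\ell'$ is affine in $y$ or in $e^{\beta_1y}$. It is monotone and hence strictly decreasing.
- If $\beta_0>0$, then $\ell'=A_1e^{-\lambda_1y}-A_2e^{\lambda_2y}$ with $\lambda_1,\lambda_2>0$. Both $A_1$ and $A_2$ must be positive, so $\ell'$ is again strictly decreasing.

Thus $\ell'(z_1)\ne\ell'(z_2)$. But $\partial_\xi R(\xi,D)=q(z_2-\mu)/q(z_1-\mu)$, whose derivative at $0$ is a nonzero multiple of $\ell'(z_1)-\ell'(z_2)$. This gives $m=2$, contradicting that $m$ is odd.

So $\int\ell''\,d\nu$ is constant on $\mathcal C$ in both cases. By Lemma 5, $\ell''$ is a constant plus a multiple of $\ell'$. Differentiating gives $d^*=1$. $\square$

**Proof of Corollary 1.** By Theorems 2(a) and 3, a statistic of dimension one can serve both levels only if $d^*=1$. The first paragraph of the preceding proof shows that $d^*=1$ gives exactly the two stated families. It also shows that a statistic then serves the levels if and only if it determines $\tau$. $\square$
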